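# Worst-case higher order fluctuations of eigenvalue statistics under Poincaré-type inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the bound of Götze and Sambale for remainders of linear eigenvalue statistics can be improved. We consider symmetric $N\times N$ matrices whose independent entries, before scaling by $N^{-1/2}$, satisfy a Poincaré-type inequality with a fixed constant. We assume that the expected operator norm is bounded, as it is for centered entries. For test functions with bounded $d$-th derivative, their theorem bounds the remainder of order $d$ at the scale $N^{1/2-d/2}$. For every $d\ge2$ we construct centered Gaussian matrices, with variances between two positive constants, whose remainder is at least of order $N^{1/4-d/2}$. We prove a matching upper bound for $d\ge3$. For $d=2$ we prove it up to a factor $\log N$, provided the variances are bounded below. Without this proviso, the worst case for $d=2$ lies between $N^{-7/10}$ and $N^{-2/3}$.

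## 1. Introduction

This note concerns the size of a linear eigenvalue statistic once its lower order terms in the ordered eigenvalues have been removed. A probability measure $\mu$ on $\mathbb R^n$ satisfies a *Poincaré-type inequality* with constant $\sigma^2$ if
$$\operatorname{Var}_\mu(g)\le\sigma^2\int|\nabla g|^2\,d\mu\tag{1.1}$$
for all bounded smooth $g$. Let $\xi_{jk}=\xi_{kj}$, $1\le j\le k\le N$, be independent random variables whose laws satisfy (1.1). Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\Xi=(\xi_{jk}/\sqrt N)$.

Fix $d\ge2$ and $f\in\mathcal C^d(\mathbb R)$ with $f^{(d)}$ bounded. For each $j$ there is a unique polynomial $P_j$ of degree less than $d$ such that $\mathbb E(f-P_j)^{(k)}(\lambda_j)=0$ for $k=0,\dots,d-1$. The *remainder of order $d$* is
$$R_d(f)=\sum_{j=1}^N(f-P_j)(\lambda_j).$$
In particular,
$$R_2(f)=\sum_{j=1}^N\big(f(\lambda_j)-\mathbb Ef(\lambda_j)-(\lambda_j-\mathbb E\lambda_j)\,\mathbb Ef'(\lambda_j)\big).$$

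F. Götze and H. Sambale introduced $R_2(f)$ in [G-S1] and treated it under (1.1) in [G-S2], Proposition 3.2. Their bound is the case $d=2$, $\varepsilon_N=N^{-1/2}$ of
$$\mathbb E\exp\big(c\,|R_d(f)/\varepsilon_N|^{1/d}\big)\le2\qquad\text{whenever }\|f^{(d)}\|_\infty\le1.\tag{1.2}$$
For general $d$, Theorem 1.2 of [G-S2] gives (1.2) with $\varepsilon_N=N^{1/2-d/2}$. No assumption on the means or variances is made there.

In that generality the scale is attained for a trivial reason. Take a diagonal matrix with $\xi_{jj}$ uniform on $[j-1,j]$, as in [B-G], Example 1, and $f(x)=x^d/d!$. To exclude such spread-out spectra, we assume
$$\mathbb E\|\Xi\|\le K.\tag{1.3}$$
For centered entries, (1.3) holds with $K=C\sigma$ by R. Latała's theorem [La].

Much smaller scales are known for regular variance profiles. For centered entries of variance one, the rigidity theorem of L. Erdős, H.-T. Yau and J. Yin [E-Y-Y] gives $\sum_j\operatorname{Var}\lambda_j\le N^{-1+o(1)}$, and hence $\|R_2(f)\|_2\le N^{-1+o(1)}$. See also S. Dallaporta [D]. O. Ajanki, L. Erdős and T. Krüger [A-E-K] proved rigidity for general profiles, assuming that the associated quadratic vector equation has a bounded solution.

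Our first result shows that the scale $N^{-1}$ fails by a power of $N$, even for centered Gaussian entries with comparable variances.

**Theorem 1.1.** *Let $d\ge2$. Fix a smooth $f$ with $f=0$ on $(-\infty,3]$ and $f^{(d)}=1$ on $[4,\infty)$. There is $c>0$ such that for all large $N$ one can choose $r_1,\dots,r_N\in[1,9]$ with the following property. If $\xi_{jk}=r_jr_k\zeta_{jk}$, where the $\zeta_{jk}$, $j\le k$, are independent standard Gaussians, then*
$$\mathbb P\big(|R_d(f)|\ge cN^{1/4-d/2}\big)\ge c.$$

The next theorem shows that these matrices are extremal for $d\ge3$. For $d=2$ they are extremal up to a logarithm among matrices with
$$\operatorname{Var}\xi_{jk}\ge\varkappa>0\qquad\text{for all }j\le k.\tag{1.4}$$

**Theorem 1.2.** *Let $N\ge2$ and assume (1.1) for the entries and (1.3). Then (1.2) holds with*

(a) *$\varepsilon_N=N^{1/4-d/2}$ if $d\ge3$;*

(b) *$\varepsilon_N=N^{-2/3}$ if $d=2$;*

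(c) *$\varepsilon_N=N^{-3/4}\log N$ if $d=2$ and (1.4) holds.*

*The constant $c>0$ depends only on $d,\sigma,K$ and, in (c), on $\varkappa$.*

Thus, under (1.3) and (1.4), the factor $N^{1/4}$ in [G-S2], Proposition 3.2, can be raised to $N^{3/8}/\sqrt{\log N}$, but not beyond $N^{3/8}$. Condition (1.4) cannot be dropped from (c), since Proposition 3.2 below gives an example of order $N^{-7/10}$. We do not know the optimal exponent for $d=2$ without (1.4).

The exponent $1/4$ has a simple explanation. A bounded interval has room for about $\sqrt N$ ordered eigenvalues that move independently on the scale $N^{-1/2}$. Each contributes $N^{-d/2}$ to the remainder, with a random sign. The following result makes this count precise.

**Theorem 1.3.** *Let $N\ge2$ and assume (1.1) for the entries and (1.3).*

(a) *For $p\ge3$, $\ \sum_j\mathbb E|\lambda_j-\mathbb E\lambda_j|^p\le C(p,\sigma,K)\,N^{(1-p)/2}$.*

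(b) *Under (1.4), $\ \sum_j\operatorname{Var}\lambda_j\le C(\sigma,K,\varkappa)\,N^{-1/2}\log^2N$.*

(c) *For large $N$, the matrices constructed in Theorem 1.1 for $d=2$ satisfy $\sum_j\mathbb E|\lambda_j-\mathbb E\lambda_j|^p\ge c_pN^{(1-p)/2}$ for every $p\ge2$.*

The closest earlier result is due to S. G. Bobkov and F. Götze [B-G], Theorem 1.1 and formula (1.4). It gives $N^{-1}\sum_j\mathbb E|\lambda_j-\mathbb E\lambda_j|\le CN^{-2/3}$. Part (a) extends this rate from first to third moments, where (c) shows that it is optimal. Part (b) gives a better power of $N$, with no regularity assumption on the profile or the means.

### Outline

Section 2 contains the proofs. Section 3 derives rates for Wasserstein distances and gives the example of order $N^{-7/10}$.

## 2. Proofs

We work with $H=\sqrt N\,\Xi$, its eigenvalues $X_j=\sqrt N\lambda_j$ and its unit eigenvectors $u_j$. Let $m_j$ be the smallest median of $X_j$. Put $F(x)=N^{d/2}f(x/\sqrt N)$, and let $F_j$ be the same rescaling of $f-P_j$. Then
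$$R:=N^{d/2}R_d(f)=\sum_jF_j(X_j).$$
Constants $c,C$ do not depend on $N$.

By the Hoffman–Wielandt inequality, the law of $(X_1,\dots,X_N)$ satisfies (1.1) with constant $2\sigma^2$; see [B-G]. We use the following consequences of (1.1) for a function $g$ with mean zero.

* We have $\|g\|_p\le\sigma p\,\|\nabla g\|_p$ for $p\ge2$ ([G-S2], Lemma 2.2). Lipschitz functions have exponential tails ([B-G], Lemma 2.2).
* Suppose the operator norm of $g^{(k)}$ has $L^2$-norm at most $\sigma^{d-k}$ for $1\le k<d$, and that of $g^{(d)}$ is bounded by $1$. Then $\mathbb E\exp(c|g|^{1/d}/\sigma)\le2$ with $c$ absolute ([G-S2], Theorem 1.1).

The first lemma uses only (1.1) and the ordering.

**Lemma 2.1.** *Let $L=m_N-m_1$. For every $p\ge3$,*
$$\Lambda_p:=\sum_j\mathbb E|X_j-m_j|^p\le C_p\,\sigma^{p-1}(L+\sigma).$$

*Proof.* Put $q=p-1\ge2$ and, for $x\ge m_1$,
$$Z_x=\Big(\sum_{j:\,m_j\le x}(X_j-x)_+^q\Big)^{1/q}.$$
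This is a $1$-Lipschitz function of $(X_1,\dots,X_N)$. If $k$ is the largest index with $m_k\le x$, then $Z_x$ vanishes on $\{X_k\le m_k\}$. So $0$ is a median of $Z_x$, and $\|Z_x\|_p\le C_p\sigma$.

For $t\ge0$ we have $Z_{m_N+t}\le Z_{m_N}$, and $Z_{m_N+t}=0$ once $t\ge Z_{m_N}$. Hence
$$\frac1p\sum_j(X_j-m_j)_+^p=\int_{m_1}^\infty Z_x^q\,dx\le\int_{m_1}^{m_N}Z_x^q\,dx+Z_{m_N}^p.$$
Take expectations. The negative parts are handled by reflection. ∎

Under (1.3) we have $L\le4K\sqrt N$, so Theorem 1.3(a) follows.

The centering of $F_j$ gives $F_j^{(k)}(x)=\mathbb E\int_{X_j}^xF_j^{(k+1)}(y)\,dy$ for $k<d$. By downward induction on $k$,
$$|F_j^{(k)}(x)|\le C_d\|f^{(d)}\|_\infty\big(|x-m_j|+\|X_j-m_j\|_{d-k}\big)^{d-k},\qquad 1\le k<d.\tag{2.1}$$

*Proof of Theorem 1.2(a), (b).* View $R$ as a function of $(X_1,\dots,X_N)$. By (2.1), $\mathbb E|\nabla R|^2\le C\Lambda_{2d-2}$.

For $k\ge2$ the tensor $R^{(k)}$ is diagonal, with operator norm $\max_j|F_j^{(k)}(X_j)|$. This is at most $1$ for $k=d$. For $2\le k<d$, its third moment is at most $C\Lambda_{3(d-k)}\le C\sqrt N$. Thus [G-S2], Theorem 1.1, gives (1.2) whenever
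$$N^{d/2}\varepsilon_N\ge c\big(\Lambda_{2d-2}^{1/2}+N^{1/6}\big).\tag{2.2}$$
For $d\ge3$, Lemma 2.1 gives $\Lambda_{2d-2}\le C\sqrt N$. For $d=2$, Hölder's inequality gives $\Lambda_2\le N^{1/3}\Lambda_3^{2/3}\le CN^{2/3}$. ∎

### The lower bound

Let $M=\lfloor\epsilon\sqrt N\rfloor$, with $\epsilon\in(0,1)$ to be chosen. Take $r_1,\dots,r_M$ independent and uniform on $[8,9]$, and put $r_j=1$ for $j>M$. Let $H=(r_jr_k\zeta_{jk})$. The quantities $m_j$, $F_j$ and $R$ are defined conditionally on $r=(r_j)$. Let $I=\{N-M+1,\dots,N\}$.

Call a symmetric matrix *$m$-separated* if its $m$ largest eigenvalues are at least $5\sqrt N$ and all others are at most $2.5\sqrt N$. Split $H$ into blocks of sizes $M$ and $N-M$. By standard Gaussian estimates [D-S], the following holds with probability at least $1-Ce^{-cN}$, uniformly in $r$. Both diagonal blocks have norm at most $2.1\sqrt N$, and the $M$ singular values of the off-diagonal block are at least $7.9\sqrt N$. By Weyl's inequality, $H$ is then $M$-separated.

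For $a\le M$, the same argument applies when $H_{aa}$ is set to zero. It also shows that the minor $H^{(a)}$, obtained by deleting row and column $a$, is $(M-1)$-separated.

We show that a typical heavy row controls a single outlier. The proof combines the usual secular equation for outliers with averaging over a parameter, a device familiar from rank one perturbation theory [S-W]. We use Boole's identity: for $c_k\ge0$, the set where $|\sum_kc_k/(x-\mu_k)|>s$ has length $2\sum_kc_k/s$.

**Lemma 2.2.** *For every $\delta\in(0,1)$ there is $\epsilon>0$ such that the following holds for large $N$ and each $a\le M$. There are an event $\mathcal G_a$, an index $J\in I$ and a number $\kappa\in[1/73,1]$, all determined by $r$ and the entries other than $H_{aa}$, with $\mathbb P(\mathcal G_a^c)\le\delta$. On $\mathcal G_a$, for every value $H_{aa}=t\in[-1,1]$,*
$$X_J\ge4.5\sqrt N,\qquad|u_J(a)^2-\kappa|\le\delta,\qquad\sum_{j\in I\setminus\{J\}}u_j(a)^2\le\delta.$$

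*Proof.* Let $(\mu_k,\psi_k)$ be the eigenpairs of $H^{(a)}$. Call the $M-1$ largest ones *high* and the others *low*. Write column $a$ of $H$, without its diagonal entry, as $r_ah$. Put $c_k=\langle h,\psi_k\rangle^2$ and
$$s_0(x)=\sum_{\rm low}\frac{c_k}{x-\mu_k},\qquad s_1(x)=\sum_{\rm high}\frac{c_k}{x-\mu_k},\qquad\gamma=\sum_{\rm high}c_k.$$
None of these depends on $r_a$ or $t$, and $\mathbb E\gamma\le81M$. Outside an event of probability $\delta/2$, we have $|h|^2\le2N$ and $\gamma\le CM/\delta$, the minor is $(M-1)$-separated, and $H|_{t=0}$ is $M$-separated. Assume these properties.

Put $\Gamma_0(x)=x-r_a^2s_0(x)$. For $x\ge4\sqrt N$,
$$1\le\Gamma_0'(x)\le73,\qquad|\Gamma_0''(x)|\le C/\sqrt N.$$
Form $H_0$ from $H$ by setting $t=0$ and projecting $h$ onto the low eigenvectors. Then $\|H-H_0\|\le1+9\sqrt\gamma=O_\delta(N^{1/4})$. So $H_0$ has $M$ eigenvalues above $4.9\sqrt N$, and the others lie below $2.6\sqrt N$.

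The high $\psi_k$ are eigenvectors of $H_0$ with vanishing $a$-th coordinate. By the Schur complement formula, the remaining large eigenvalue $x_*$ solves $\Gamma_0(x_*)=0$. Its eigenvector has squared $a$-th coordinate $\kappa:=1/\Gamma_0'(x_*)$. By the Davis–Kahan theorem, the spectral projections of $H$ and $H_0$ onto $(4\sqrt N,\infty)$ differ in norm by $O_\delta(N^{-1/4})$. Hence
$$\sum_{j\in I}u_j(a)^2=\kappa+O_\delta(N^{-1/4}).\tag{2.3}$$

Let $A$ be the set of $x$ for which at least one of the following holds:
$$\min_{\rm high}|x-\mu_k|\le6,\qquad|s_1(x)|>1/81,\qquad|s_1'(x)|>\delta/1000.$$
The first condition defines a set of length at most $12M$. The second defines a set of length $162\gamma$, by Boole's identity. Off the first set, $|s_1'|$ has integral at most $\gamma/3$. Thus $|A|\le C_\delta M$.

We have $r_a^2=x_*/s_0(x_*)$. On $[4\sqrt N,\infty)$, the derivative of $\log(x/s_0(x))$ lies in $(0,N^{-1/2}]$. Integrating over $r_a$ alone, we find that $x_*\in A$ has probability at most $C|A|/\sqrt N\le C_\delta\epsilon$. Choose $\epsilon$ so that this is at most $\delta/2$. Let $\mathcal G_a$ be the event that the properties above hold and $x_*\notin A$.

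On $\mathcal G_a$, the interval $[x_*-3,x_*+3]$ contains no $\mu_k$, and $r_a^2|s_1'|\le\delta/3$ on it. There the function $\Gamma=\Gamma_0-r_a^2s_1$ satisfies $\Gamma'\ge1$ and $|\Gamma'-1/\kappa|\le\delta/2$. Also $|\Gamma(x_*)|\le1$.

So for $|t|\le1$ the equation $\Gamma(x)=t$ has a root in this interval. The root is an eigenvalue $X_J$ of $H$, with $u_J(a)^2=1/\Gamma'(X_J)$. By interlacing, $J$ does not depend on $t$. Finally $|u_J(a)^2-\kappa|\le\delta/2$, and (2.3) gives the last assertion. ∎

*Proof of Theorem 1.1 and Theorem 1.3(c).* Fix $\theta\in\mathcal C_c^\infty(-1,1)$ with $\int\theta=1$. Let $\varphi_a$ be the density of $H_{aa}$ given $r$, and put $q_a=(-1)^d\theta^{(d)}/\varphi_a$. Given $r$, the variables $q_a(H_{aa})$, $a\le M$, are independent, centered and uniformly bounded. With $b_a=\mathbb E[R\,q_a(H_{aa})\mid r]$, Bessel's inequality gives
$$\mathbb E[R^2\mid r]\ge c\sum_{a\le M}b_a^2\ge\frac cM\Big(\sum_{a\le M}b_a\Big)^2.\tag{2.4}$$
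Put $\vartheta=(-1)^{d-1}\theta^{(d-1)}$. Since $\partial X_j/\partial H_{aa}=u_j(a)^2$, integration by parts in $t=H_{aa}$ yields
$$b_a=\mathbb E\Big[\int\sum_jF_j'(X_j)\,u_j(a)^2\,\vartheta(t)\,dt\ \Big|\ r\Big].\tag{2.5}$$
Note that $|\vartheta|\le C\varphi_a\mathbf 1_{[-1,1]}$.

If $j\notin I$, then $F$ vanishes near $X_j$ except with probability $Ce^{-cN}$. All relevant moments grow at most polynomially in $N$. Hence the coefficients of $F-F_j$ are exponentially small, and
$$\|F_j'(X_j)\|_4\le Ce^{-cN},\qquad j\notin I.\tag{2.6}$$

For $j\in I$ put $U_j=(1+|X_j-m_j|)^{d-1}$. Then $\mathbb E[U_j^4\mid r]\le C$. By (2.1), $|F_j'|+|F_j''|\le CU_j$ within distance $1$ of $X_j$. These constants do not depend on $\delta$ or $\epsilon$.

Let $\delta\le1/146$. On $\mathcal G_a$ we have $|X_J(t)-X_J(0)-\kappa t|\le\delta$ and $u_J(a)^2\ge1/146$. Therefore
$$\big|F_J'(X_J(t))\,u_J(a)^2-\kappa F_J'(X_J(0)+\kappa t)\big|\le C\delta\,U_J\,u_J(a)^2.$$
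Since $F_J^{(d)}=1$ on $[4\sqrt N,\infty)$,
$$\int\kappa F_J'(X_J(0)+\kappa t)\,\vartheta(t)\,dt=\kappa^d.$$
Let $\omega_{ja}=0$ if $|H_{aa}|>1$. Otherwise let $\omega_{ja}=\delta$ if $\mathcal G_a$ holds and $j=J$, and $\omega_{ja}=1$ in all other cases. Averaging (2.5) over $r$, we obtain
$$\mathbb E\sum_{a\le M}b_a\ge73^{-d}(1-\delta)M-C\,\mathbb E\sum_{a\le M}\sum_{j\in I}U_j\,\omega_{ja}\,u_j(a)^2-o(1).$$
Normalization of the eigenvectors and Lemma 2.2 give
$$\mathbb E\sum_{a,j}U_j^2u_j(a)^2\le CM,\qquad\mathbb E\sum_{a,j}\omega_{ja}^2u_j(a)^2\le3\delta M.$$
By Cauchy–Schwarz, the error term is at most $C\sqrt\delta\,M$. Fix $\delta$ small, and then $\epsilon$. Some deterministic $r$ now has $\sum_ab_a\ge cM$. For this $r$, (2.4) gives $\mathbb ER^2\ge cM$.

On the other hand, (2.6) and the bound on $U_j$ give
$$\|R\|_4^2\le C\|\nabla R\|_4^2\le C\sum_j\|F_j'(X_j)\|_4^2\le CM.$$
The Paley–Zygmund inequality proves Theorem 1.1.

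For $d=2$, the function $F'$ is Lipschitz and $F_j'=F'-\mathbb EF'(X_j)$. Hence
$$cM\le\mathbb ER^2\le C\sum_{j\in I}\operatorname{Var}X_j+o(1).$$
Since $|I|=M$, Jensen's inequality proves Theorem 1.3(c). ∎

### The upper bound for $d=2$

Assume (1.4). Constants may now depend on $\sigma$ and $\varkappa$. We may take $N$ large, and we write $\ell=\log N$.

We bound variances through the effect of resampling a few entries, as in S. Chatterjee [C] and C. Bordenave, G. Lugosi and N. Zhivotovskiy [B-L-Z]. For unequal variances, see also X. Zhu and D. Kunisky [Z-K]. Here each entry is resampled at a rate inversely proportional to its variance. This makes the resulting resolvent identity scalar, so no vector equation has to be solved.

For $e=(i,j)$ with $i\le j$, let $s_e=\operatorname{Var}\xi_e$ and $A_e=\partial H/\partial\xi_e$. Take independent $t_e$, uniform on $[0,s_e]$, and put $S_\tau=\{e:t_e\le\tau\}$. Let $\mathbb E_S$ denote integration over the entries in $S$. Obtain $H'$ from $H$ by resampling the entries in $S_\tau$. For a matrix-valued function $B=B(H)$, define the seminorm
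$$\|B\|_\tau^2=\mathbb E\|\mathbb E_{S_\tau}B\|_{\rm HS}^2=\mathbb E\operatorname{tr}B(H)B(H')^*.$$
By Jensen's inequality, $\|B\|_\tau^2\le\mathbb E\|B\|_{\rm HS}^2$.

**Lemma 2.3.** *If $\phi$ is smooth and bounded, with bounded derivative, then*
$$\operatorname{Var}\operatorname{tr}\phi(H)\le C\int_0^{\varkappa/2}\|\phi'(H)\|_\tau^2\,d\tau.$$

*Proof.* Let $T=\operatorname{tr}\phi(H)$ and $\alpha_e(\tau)=\mathbb E(\mathbb E_{S_\tau\setminus\{e\}}\partial_eT)^2$. Reveal the entries in decreasing order of $t_e$, and apply (1.1) to each martingale difference. Averaging over the $t_e$ gives
$$\operatorname{Var}T\le\sigma^2\sum_e\frac1{s_e}\int_0^{s_e}\alpha_e(\tau)\,d\tau\le\frac{2\sigma^2}\varkappa\sum_e\int_0^{\varkappa/2}\alpha_e(\tau)\,d\tau,$$
because $\alpha_e$ is nonincreasing.

For $\tau\le\varkappa/2$, the event $e\notin S_\tau$ has probability at least $1/2$ and is independent of $S_\tau\setminus\{e\}$. Thus $\alpha_e(\tau)\le2\,\mathbb E(\mathbb E_{S_\tau}\partial_eT)^2$. It remains to use $\partial_eT=\operatorname{tr}A_e\phi'(H)$. ∎

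The next estimate is the main step. Its proof uses approximate integration by parts, as in [K-K-P].

**Lemma 2.4.** *Let $G=(H-z)^{-1}$ with $y=\operatorname{Im}z\in[N^{-2},1]$, and let $0<\tau\le\varkappa/2$. Uniformly in $\operatorname{Re}z$ and in the means of the entries,*
$$\|G\|_\tau^2\le C\big(\tau^{-1}+\ell^2y^{-2}\big).$$

*Proof.* Put $\tilde G=(H'-\bar z)^{-1}$ and
$$g=\operatorname{tr}G,\quad\tilde g=\operatorname{tr}\tilde G,\quad\rho=\operatorname{Im}g,\quad\tilde\rho=-\operatorname{Im}\tilde g,\quad\varrho=\rho+\tilde\rho.$$
Recall that $\|G\|_{\rm HS}^2=\rho/y$ and $\|G\|\le1/y$. We shall choose a large constant $C_0$, and then $C_1$ large in terms of $C_0$. Let $\rho_0=C_1\ell^2/y$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Put $\chi=\chi_0(\rho/\rho_0)$ and $\tilde\chi=\chi_0(\tilde\rho/\rho_0)$. Since $\|(1-\chi)G\|_{\rm HS}^2\le3C_1\ell^2/y^2$, it suffices to prove
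$$|\mathbb E\chi\tilde\chi Q|\le\tau^{-1}+C\ell y^{-2},\qquad Q:=\operatorname{tr}G\tilde G.\tag{2.7}$$

*Step 1: an identity.* Let $w_e,w_e'$ be the centered entries of $H,H'$, and let $\partial_e,\partial_e'$ be the corresponding derivatives. The pairs $(w_e,w_e')$ are independent, and
$$\mathbb E(w_e'-w_e)w_e'=\tau=-\mathbb E(w_e'-w_e)w_e,\qquad\mathbb E|w_e'-w_e|\,(w_e^2+w_e'^2)\le C\tau.\tag{2.8}$$
With $T_e=\operatorname{tr}GA_e\tilde G$, the resolvent identity reads
$$g-\tilde g=2iyQ+\sum_e(w_e'-w_e)T_e.\tag{2.9}$$
For a symmetric matrix $B$ we have $\sum_eA_eBA_e=(\operatorname{tr}B)\,\mathrm{Id}+B^\circ$, where $B^\circ$ is the off-diagonal part of $B$. Hence
$$\sum_e(\partial_e'-\partial_e)T_e=(g-\tilde g)Q+\operatorname{tr}G(G-\tilde G)^\circ\tilde G.\tag{2.10}$$
The last trace is at most $2\varrho/y^2$ in absolute value.

Put $\Delta=2iy+\tau(g-\tilde g)$ and $\Phi=\chi\tilde\chi/\Delta$. Then $|\Delta|\ge2y$ and $|\Delta|\ge\tau|g-\tilde g|\ge\tau\varrho$.

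Let $D$ denote differentiation in $(w_e,w_e')$. Let $\Theta_e$ be the supremum of $|D^2(\Phi T_e)|$ over the box $|w_e|,|w_e'|\le C_0\ell$, with the other entries fixed. Deterministically, $|D^2(\Phi T_e)|+|T_eD\Phi|\le CN^{30}$. Taylor expansion at $(0,0)$, (2.8) and the exponential tails of the entries give
$$\big|\mathbb E(w_e'-w_e)\Phi T_e-\tau\,\mathbb E(\partial_e'-\partial_e)(\Phi T_e)\big|\le C\tau\,\mathbb E\Theta_e+N^{-10}.$$
Multiply (2.9) by $\Phi$, take expectations and insert (2.10). The terms containing $Q$ combine to $\Phi\Delta Q=\chi\tilde\chi Q$. Thus
$$|\mathbb E\chi\tilde\chi Q|\le\frac1\tau+\frac C{y^2}+C\tau\,\mathbb E\sum_e\big(\Theta_e+|T_eD\Phi|\big).\tag{2.11}$$

*Step 2: resolvent entries.* Let $h_i$ be column $i$ of $H$ without its diagonal entry, and let $B_i=\operatorname{Im}(H^{(i)}-z)^{-1}$. Given $H^{(i)}$, the function $|B_i^{1/2}h_i|$ is $y^{-1/2}$-Lipschitz in $h_i$. Its second moment is at least $\varkappa\operatorname{tr}B_i$.

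For large $C_0$, the following event therefore has probability at least $1-N^{-100}$: all centered entries of $H$ are at most $C_0\ell$ in absolute value,
$$|B_i^{1/2}h_i|\ge(\varkappa\operatorname{tr}B_i)^{1/2}-C_0\ell y^{-1/2}\qquad\text{for all }i,$$
and the same holds for $H'$. Its complement contributes a negligible amount to (2.11), so we work on this event.

Changing one entry changes $\rho$ by at most $4/y$. If $\min(\rho,\tilde\rho)<1.5\rho_0$, then $\Phi$ vanishes on every box and there is nothing to prove. Otherwise, on every box, $\rho$ and $\tilde\rho$ stay above $\rho_0$ and within a factor $2$ of their actual values.

Since $|\operatorname{tr}B_i-\rho|\le1/y$, Schur's formula gives, for large $C_1$,
$$\operatorname{Im}G_{ii}=|G_{ii}|^2\big(y+|B_i^{1/2}h_i|^2\big)\ge\tfrac14\varkappa\rho\,|G_{ii}|^2.$$
Summing over $i$, and using $|G_{ij}|^2\le\operatorname{Im}G_{ii}/y$, we get
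$$\sum_i|G_{ii}|^2\le\frac4\varkappa,\qquad|G_{ii}|\le\frac4{\varkappa\rho},\qquad\max_{i,j}|G_{ij}|\le\beta:=\frac2{\sqrt{\varkappa C_1}\,\ell}.\tag{2.12}$$
The same bounds hold for $\tilde G$.

*Step 3: the error terms.* Put $a_i=|G_{ii}|+|\tilde G_{ii}|$. For $e=(i,j)$ define
$$v_e=\sum_{V\in\{\tilde GG,\,G^2,\,\tilde G^2\}}\big(|V_{ij}|+|V_{ji}|+|V_{ii}|a_j+|V_{jj}|a_i\big),\qquad o_e=|G_{ij}|+|\tilde G_{ij}|+a_ia_j.$$
Each $V$ has $\|V\|_{\rm HS}^2\le\varrho/y^3$. By (2.12), its entries are at most $1/y$ in absolute value. Hence
$$v_e\le C/y,\qquad\sum_ev_e^2\le C\varrho/y^3,\qquad\sum_eo_e^2\le C\varrho/y.\tag{2.13}$$

Expand $T_e$ in the increments of $(w_e,w_e')$ about their actual values. Up to sign, the coefficients of degree $n$ are
$$\operatorname{tr}\big[\tilde GG\,(A_eG)^pA_e(\tilde GA_e)^q\big],\qquad p+q=n.$$
Each is a sum of at most $2^{n+1}$ monomials. A monomial consists of one entry of $\tilde GG$ and $n$ resolvent entries, all with indices in $\{i,j\}$. It has equally many factors with indices $ii$ and $jj$.

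So each monomial contains a factor bounded by $v_e$, which uses at most one resolvent entry. If $n\ge2$, it contains a further factor bounded by $o_e$, which uses at most two. Thus it is at most $v_e\beta^{(n-1)_+}$. For $n\ge2$ it is also at most $v_eo_e\beta^{(n-3)_+}$.

For large $C_1$ the series converges geometrically on the box, and there
$$|T_e|\le C\ell v_e,\qquad|DT_e|\le Cv_e,\qquad|D^2T_e|\le C\ell v_eo_e.$$
The same expansion applies to $\partial_eg=-\operatorname{tr}GA_eG$ and to $\partial_e'\tilde g$. It shows that the first derivatives of $g,\tilde g$ are at most $C\ell v_e$, and their second derivatives at most $Cv_e$. Since $\ell v_e/\rho_0\le C$, on the box we obtain
$$|\Phi|\le\frac C{\tau\varrho},\qquad|D\Phi|+|D^2\Phi|\le\frac C{\tau\varrho}\cdot\frac{\ell v_e}{\rho_0}\le\frac{Cyv_e}{\tau\varrho\,\ell}.$$
By (2.13) and Cauchy–Schwarz,
$$\tau\sum_e\big(\Theta_e+|T_eD\Phi|\big)\le\frac C\varrho\sum_e\big(\ell v_eo_e+yv_e^2\big)\le\frac{C\ell}{y^2}.$$
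Together with (2.11), this proves (2.7). ∎

*Proof of Theorem 1.3(b) and Theorem 1.2(c).* Fix a smooth nondecreasing $\phi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $x\in\mathbb R$ and $\eta\in[1/N,1]$, put $\phi=\phi_0((\cdot-x)/\eta)$ and $T=\operatorname{tr}\phi(H)$.

Apply the Helffer–Sjöstrand formula to $\phi'$, with the extension $\phi'(s)+iy\phi''(s)$ smoothly cut off at $|y|=\eta$. It represents $\phi'(H)$ as an integral of $G(s+iy)$ over $[x,x+\eta]\times[-\eta,\eta]$, against a kernel bounded by $C|y|\eta^{-3}$. Use Lemma 2.4 for $|y|\ge N^{-2}$, and $\|G\|_{\rm HS}\le\sqrt N/|y|$ otherwise. This gives
$$\|\phi'(H)\|_\tau\le C\big(\tau^{-1/2}+\ell/\eta\big).$$
For $\tau\le1/N$ we use the trivial bound $\|\phi'(H)\|_\tau^2\le CN\eta^{-2}$ instead. Lemma 2.3 now yields
$$\operatorname{Var}T\le C\ell^2\eta^{-2}.\tag{2.14}$$

Let $k=\#\{j:m_j\le x\}$ and $n(x,\eta)=\#\{j\le k:X_j\ge x+\eta\}$. By the ordering, $n(x,\eta)\le(T-(N-k))_+$. Moreover, $T\le N-k$ with probability at least $1/2$. So (2.14) gives $\mathbb E\,n(x,\eta)\le C\ell/\eta$. For $\eta<1/N$ we use $n(x,\eta)\le N$. Consequently,
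$$\frac12\sum_j\mathbb E\min\big((X_j-m_j)_+,1\big)^2\le\int_{m_1}^{m_N+1}\!\int_0^1\mathbb E\,n(x,\eta)\,d\eta\,dx\le C(L+1)\ell^2.$$
Apply the same argument to $-H$. Since $u^2\le\min(u,1)^2+u^3$ for $u\ge0$, Lemma 2.1 gives
$$\Lambda_2\le C(L+1)\ell^2\le C\sqrt N\log^2N.$$
This proves Theorem 1.3(b). Theorem 1.2(c) follows from (2.2). ∎

## 3. Applications

Let $\nu_N=N^{-1}\sum_j\delta_{\lambda_j}$ be the empirical spectral measure. With $W_p$ the Wasserstein distance, put
$$\mathcal W_p=\big(\mathbb E\,W_p^p(\nu_N,\mathbb E\nu_N)\big)^{1/p}.$$
The rate $\mathcal W_1\le CN^{-2/3}$ is known from [B-G]; see also E. S. Meckes and M. W. Meckes [M-M].

**Corollary 3.1.** *Let $N\ge2$ and assume (1.1) for the entries and (1.3). Then*
$$\mathcal W_p\le CN^{-1/2-1/(2p)}\qquad\text{for }p\ge3.$$
*If (1.4) also holds, then $\mathcal W_2\le CN^{-3/4}\log N$. For large $N$, the centered Gaussian matrices of Theorem 1.3(c) satisfy $\mathcal W_p\ge c_pN^{-1/2-1/(2p)}$ for every $p\ge2$.*

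*Proof.* Let $\nu_N'$ be an independent copy of $\nu_N$. By convexity and the triangle inequality,
$$\mathcal W_p^p\le\mathbb EW_p^p(\nu_N,\nu_N')\le2^p\,\mathcal W_p^p.$$
The middle term equals $N^{-1}\sum_j\mathbb E|\lambda_j-\lambda_j'|^p$. This lies between $N^{-1}\sum_j\mathbb E|\lambda_j-\mathbb E\lambda_j|^p$ and $2^p$ times that quantity. Now apply Theorem 1.3. ∎

Finally, we show that Theorem 1.2(c) is false without (1.4). The example uses the fact that (1.1) allows almost empty gaps, provided they are short.

**Proposition 3.2.** *For large $N$ there are diagonal matrices $\Xi$ with independent, non-centered entries satisfying (1.1) with $\sigma=1$, and with $\|\Xi\|\le3$, such that $\|R_2(f)\|_2\ge cN^{-7/10}$ for $f(x)=x^2/2$.*

*Proof.* Put $\epsilon=N^{-1/10}$, $n=\lfloor\epsilon^{-4}\rfloor$ and $m=\lfloor N/n\rfloor$. Let $Y$ equal $0$ or $1$ with probability $(1-\epsilon^2)/2$ each, and let it be uniform on $[0,1]$ otherwise. For smooth $g$,
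$$\operatorname{Var}g(\epsilon Y)\le\epsilon\int_0^\epsilon g'(x)^2\,dx\le\mathbb E\,g'(\epsilon Y)^2.$$
For $k=1,\dots,m$, let $n$ of the diagonal entries $\xi_{jj}$ be independent copies of $\epsilon(2k+Y)$. Set all other entries to zero. Then $\|\Xi\|\le3$ for large $N$.

The groups occupy disjoint intervals, so
$$R_2(f)=\frac{\epsilon^2}{2N}\sum_{k=1}^m(Q_k-\mathbb EQ_k).$$
Here the $Q_k$ are independent copies of $Q=\sum_{j\le n}(Y_{(j)}-\mathbb EY_{(j)})^2$, where $Y_{(j)}$ are the order statistics of $n$ copies of $Y$.

Compare with an independent sample, and write $\hat F,\hat F'$ for the two empirical distribution functions. Then
$$\mathbb EQ\le\frac12\sum_j\mathbb E|Y_{(j)}-Y'_{(j)}|=\frac n2\int_0^1\mathbb E|\hat F-\hat F'|\,dx\le\frac{\sqrt n}2.$$

Since $n\epsilon^2\le\sqrt n$, Chebyshev's inequality gives $\mathbb EY_{(j)}\ge\mathbb P(Y_{(j)}=1)\ge1/2$ for $j>n/2+2\sqrt n$. By the central limit theorem, the sample contains more than $n/2+7\sqrt n$ zeros with probability at least $c$. On that event at least $4\sqrt n$ terms of $Q$ are at least $1/4$, so $Q\ge\sqrt n$.

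Thus $\operatorname{Var}Q\ge cn$, and
$$\mathbb ER_2(f)^2\ge c\,\epsilon^4nm/N^2\ge c'N^{-7/5}.\qquad∎$$
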